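# Freezing of a model glass with cold couplings beyond the adiabatic limit

Claude

*Autonomous unpublished manuscript*

**Abstract.** The spins of the spherical $p$-spin model, $p\ge3$, are kept at temperature $T$. The couplings relax on a time scale $\tau$ in a second bath at temperature $T_J=T/n$. If $\tau\to\infty$ at a fixed number $N$ of spins, the steady state is that of a replica theory with $n$ replicas. It is then frozen once $n$ exceeds a constant multiple of $T^2$. We determine the phase of the steady state when $N\to\infty$ first, for high $T$, large $\tau$, and $n$ at most an arbitrary fixed multiple of $T^4$. There is a first-order transition, but it lies at

$$n=(c_p+o(1))\,T^4,\qquad c_p=\frac18\Big(\frac{p}{p-2}\Big)^{p-2},\qquad T\to\infty .$$

The transition temperature thus grows as $n^{1/4}$ rather than $n^{1/2}$. This persists for $\tau$ as large as $e^{cN}$, with $c>0$ depending on $T$. The reason is that freezing is activated by one bath and melting by the other. The results are proved directly from the Langevin equations at finite $N$.

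## 1. Introduction

The couplings of a spin glass are usually taken to be quenched. Suppose instead that they move slowly in contact with their own bath at temperature $T_J$, while the spins equilibrate at temperature $T$ for each value of the couplings. The steady state is then described by the replica method with $n=T/T_J$ replicas [1,2].

Allahverdyan, Nieuwenhuizen and Saakian [3] built a two-temperature thermodynamics on this adiabatic assumption and applied it to the spherical $p$-spin model. For cold couplings, $n>1$, and $p\ge3$, they found a first-order transition from the paramagnet to a replica-symmetric frozen phase. They located it by equating two generalized free energies, which for large $n$ gives a temperature of order $\sqrt n$. They also concluded that statics and long-time dynamics agree for $n>1$.

Mean-field dynamical equations, however, cannot test the location of a first-order transition. At $N=\infty$ each metastable phase lives forever. At finite $N$ the steady state is selected by rare passages between the phases, and with two baths these need not be governed by a free energy. This suggests a question: *where does the model freeze when its couplings are slow, but not slow compared with times exponential in $N$?*

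We answer it at high temperature. The transition survives, but it moves to $n\simeq c_pT^4$. In the wide region $T^2\ll n\ll T^4$ the adiabatic theory gives a frozen state, whereas the steady state of a large system is paramagnetic. Taking $\tau\to\infty$ after $N\to\infty$ does not remove the discrepancy.

Rigorous work on this subject has mostly concerned the adiabatic limit. Talagrand [4] studied the free energy at non-zero replica number. Alberici, Macris and Mingione [5] proved convergence to the adiabatic measure at large separation of time scales, under logarithmic Sobolev assumptions. Contucci, Kurchan and Mingione [6] considered hot couplings and remarked that the two limits need not commute for $p>2$. In their picture the obstacle is a glassy landscape with high-lying metastable states. In our regime the random part of the landscape is weak and has no such states. A related co-evolution of disorder and configuration was studied numerically for the perceptron in [7].

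That kinetics can decide relative stability out of equilibrium is Landauer's blowtorch principle [8]. Optimal paths that combine slow motion with fast jumps are discussed in [9]. Our comparison of lifetimes follows Freidlin and Wentzell [10], with the complication that the large parameter is also the dimension. The use of drift inequalities for overlaps, and the stability of the equator for $p\ge3$, are familiar from tensor PCA [11].

Section 2 defines the model and section 3 treats the adiabatic limit. Section 4 states the main result and reduces it to four estimates, which are proved in sections 5 and 6. Section 7 is a summary. General Gaussian and martingale estimates are collected in two appendices.

## 2. The model and its two baths

Write the spins as $\sigma=\sqrt N x$, with $x$ on the unit sphere $S\subset\mathbb R^N$. For a symmetric $p$-tensor $B$ with Euclidean norm $|B|$, put

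$$B(x)=\langle B,x^{\otimes p}\rangle,\qquad \|B\|=\max_S|B(x)|\le|B|,\qquad \nabla_SB(x)=\nabla B(x)-pB(x)x .$$

By polarization, $\nabla_SB$ is bounded and Lipschitz on $S$, with constants proportional to $\|B\|$.

The Hamiltonian is

$$\mathcal H=-\sqrt N\,J(x)+\tfrac12T_J|J|^2,\qquad p\ge3,$$

where $J$ is a symmetric tensor. This is the model of [3], with the stiffness of the couplings equal to $T_J$ as in their phase diagrams, and with energy scale $\sqrt2$. We keep the terms with repeated indices, so that the model is rotation invariant.

Set $\beta=1/T$, $A=\beta J/\sqrt N$ and

$$\kappa=\frac1{TT_J}=\frac n{T^2}.$$

In units of the free relaxation time of the spins, the Langevin equations have the Itô form

$$dx=\big[\nabla_SA(x)-(1-N^{-1})x\big]dt+\sqrt{2/N}\,P_x\,dW,\tag{2.1}$$

$$dA=(\kappa x^{\otimes p}-A)\,\frac{dt}\tau+\beta\sqrt{\frac2{N\tau}}\,dW'.\tag{2.2}$$

Here $P_x$ projects onto $x^\perp$, and $W,W'$ are independent standard Brownian motions. For fixed $A$, Eq. (2.1) is reversible for $\nu_A(dx)=e^{NA(x)}dx/Z(A)$, where $dx$ is the uniform probability measure.

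We split the couplings into a random part and a memory, $A=G+\kappa M$. The random part $G$ solves (2.2) with $\kappa=0$, so its noise is independent of $W$. Its stationary law is that of $\Gamma$, which denotes $\beta/\sqrt N$ times a standard Gaussian symmetric tensor. The memory obeys

$$\tau\dot M=x^{\otimes p}-M,\qquad \tau\frac d{dt}|M|^2=2\big(M(x)-|M|^2\big).\tag{2.3}$$

We take $M=\int w^{\otimes p}d\mu(w)$, with $\mu$ a probability measure on $S$. This form is preserved by letting $\tau\dot\mu=\delta_x-\mu$.

Since $M$ ranges over a compact set, the process $(x,G,M)$ has a stationary law $\rho$. Its image under $(x,G,M)\mapsto(x,A)$ is the steady state, which is unique by ellipticity.

Fix $0<\varepsilon<1/2$. We call the system **paramagnetic** if $\|A\|\le\varepsilon$, so that the landscape is nearly flat. We call it **frozen** if $\|A\|\ge(1-\varepsilon)\kappa$. We also use the order parameter

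$$u=\kappa^{-1}\,\mathbb E_\rho A(x).$$

The interaction energy per spin is $-u/T_J$. By (2.2), the heat current per spin into the bath of the couplings is $(1-u)/(T_J\tau)$.

## 3. Adiabatic statics

Let $\rho_{\rm ad}$ be the measure of [1–3]. Under it, $A$ has density proportional to $Z(A)^ne^{-NT^2|A|^2/2}$, and $x$ given $A$ has law $\nu_A$.

**Theorem 1.** *At fixed $N$, the steady state converges weakly to $\rho_{\rm ad}$ as $\tau\to\infty$. There is $\kappa_0(p,\varepsilon)$ such that, for $T\ge1$, $n\ge\kappa_0T^2$ and large $N$, the system is frozen with $\rho_{\rm ad}$-probability at least $1-e^{-N}$.*

*Proof.* The first assertion is the usual averaging principle. The steady states are tight because $A=G+\kappa M$. Any limit annihilates the generator of (2.1), so $x$ given $A$ has law $\nu_A$. Testing on functions of $A$ alone shows that its marginal annihilates the generator with drift $\kappa\,\nu_A(x^{\otimes p})-A$. This identifies it as the invariant law of that diffusion [12, Theorem 4.9.17], which is the stated one.

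For the second assertion, fix $v\in S$ and shift $\Gamma$ by $\kappa v^{\otimes p}$. Jensen's inequality and the convexity of $\ln Z$ give

$$\mathbb EZ(\Gamma)^n\ge e^{-Nn\kappa/2}Z(\kappa v^{\otimes p})^n\ge e^{Nn(\kappa/2-p-\ln\kappa)} .$$

In the last step we kept only the cap $x\cdot v\ge1-1/\kappa$, whose measure is at least $\kappa^{-N}$.

On the event $\|\Gamma\|<(1-\varepsilon)\kappa$ we have $N^{-1}\ln Z\le(1-\varepsilon)(\|\Gamma\|+\varepsilon\kappa)$. Gaussian concentration gives $\mathbb Ee^{\lambda\|\Gamma\|}\le e^{\lambda C_0\beta+\lambda^2\beta^2/2N}$, with $C_0$ as in Appendix A. Hence this event contributes at most $e^{Nn(C_0+(1-\varepsilon^2)\kappa/2)}$ to $\mathbb EZ^n$. The ratio of the two bounds is below $e^{-N}$ for large $\kappa$. ∎

## 4. The steady state at finite $\tau$

### 4.1 The transition

**Theorem 2.** *Fix $p\ge3$, $K\ge1$ and $\varepsilon$. For every sufficiently large $T$ there are $\tau_0$, $c_T>0$ and $N_0$ with the following property. Let*

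$$N\ge N_0,\qquad \tau_0\le\tau\le e^{c_TN},\qquad 0<n\le KT^4 .$$

*Then in the steady state:*

*(a) The system is paramagnetic or frozen with probability at least $1-e^{-N}$.*

*(b) If $n\le(1-\varepsilon)c_pT^4$, it is paramagnetic with probability at least $1-e^{-N}$. If also $n\ge T^2$, then $|u|\le\varepsilon$.*

*(c) If $n\ge(1+\varepsilon)c_pT^4$, it is frozen with probability at least $1-e^{-N}$, and $u\ge1-\varepsilon$.*

The energy and the heat current thus jump across a narrow window of $n$. Intermediate landscapes are exponentially rare even inside the window, and in this sense the transition is of first order. By Theorem 1, the limits $N\to\infty$ and $\tau\to\infty$ select different phases throughout

$$\kappa_0T^2\le n\le(1-\varepsilon)c_pT^4 .$$

The mechanism is as follows. In a landscape $a\,v^{\otimes p}$, the overlap $q=x\cdot v$ feels the force $pa\,q^{p-1}(1-q^2)-q$. A well away from $q=0$ exists when $a$ exceeds

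$$a_p=\min_{0<q<1}\frac1{p\,q^{p-2}(1-q^2)}=\frac12\Big(\frac p{p-2}\Big)^{(p-2)/2}<1.4 .\tag{4.1}$$

The minimum is attained at $q_*=\sqrt{(p-2)/p}$. The bath of the couplings creates such a well with probability about $e^{-N\kappa_*}$, where

$$\kappa_*=\tfrac12a_p^2T^2=c_pT^2 .$$

Once the spins are inside, they deepen the well to $\kappa$ at no further cost.

The bath of the spins ejects them from this deep well with probability about $e^{-N\kappa}$. In the adiabatic limit they would return before the couplings had moved. But for $p\ge3$ the equator $q=0$ is itself metastable, so for $\tau\le e^{c_TN}$ the well fades first. The two rates balance at $\kappa=\kappa_*$, that is, at $n=c_pT^4$.

### 4.2 Lifetimes and passage probabilities

Let $\delta_0=c_0/8\le1/32$, where $c_0=c_0(p)$ comes from Lemma 2 in section 6. Put $\zeta=c_p\min(\varepsilon,\delta_0)/100$. Positive constants $C,c$ may depend on $p,K,\zeta$, while constants $c'$ may also depend on $T$. Set

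$$\eta=\beta^{1/2},\qquad\theta=\beta^{10},\qquad\delta=\theta^3,\qquad L=\lceil\ln(1/\theta)\rceil .$$

A *block* is a time interval of length $\delta\tau$. During a block, $M$ changes by at most $2\delta$.

We first take $T$ large, then $\tau_0$ large, then $c_T$ small, and finally $N$ large. Always $\kappa\le KT^2$, and $o(T^2)$ refers to $T\to\infty$. An event holds *with high probability* (w.h.p.) if it fails with probability at most $e^{-c'N}$. For small $c_T$, we may intersect $O(L\tau/\theta)$ such events.

With $C_0\ge1$ from Appendix A, define

$$\Omega=\{\|G\|\le3\},\qquad P=\{\kappa|M|\le2\eta\},\qquad F=\{|M|^2\ge1-\zeta\},$$

$$P^\circ=P\cap\{\|G\|\le3C_0\beta\},\qquad P_{\rm in}=P^\circ\cap\{\kappa|M|\le\eta\},\qquad F_{\rm in}=\Omega\cap\{M(x)\ge1-\delta_0\}.$$

Below, "reaches" means before time $3L\tau$.

**Proposition 1 (lifetime of the paramagnet).** *Start in $P_{\rm in}$ and fix $t\ge L\tau$. With probability at least $1/2$, the process stays in $P$ until time $\tau e^{N(\kappa_*-\zeta T^2)}$ and has $\|G_t\|\le3C_0\beta$.*

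**Proposition 2 (freezing).** *Let $\kappa\ge\kappa_*/2$. From any point of $P^\circ$, the process reaches $F_{\rm in}$ with probability at least $e^{-N(\kappa_*+\zeta T^2)}$.*

**Proposition 3 (lifetime of the frozen phase).** *Let $\kappa\ge\kappa_*/2$ and start in $F_{\rm in}$. With probability at least $1/2$, the process is in $F$ at all times between $L\tau$ and $\tau e^{N(\kappa-\zeta T^2)}$.*

**Proposition 4 (melting).** *From any point of $\Omega$, the process reaches $P_{\rm in}$ with probability at least $e^{-N(\kappa+\zeta T^2)}$. Moreover, each point of $\Omega$ has at least one of two properties:*

*(i) the process reaches $F_{\rm in}$ with probability at least $e^{-N\zeta T^2}$;*

*(ii) the process reaches $P_{\rm in}$ with probability at least $e^{-N((1-\delta_0/2)\kappa+\zeta T^2)}$.*

### 4.3 Proof of Theorem 2

Let $z_k$ be the stationary process at time $k\tau$. Consider disjoint sets $X,V$, a subset $V^\circ\subset V$, and integers $1\le\ell\le I$. Suppose that, from each point of $X$ and for each $i\in[\ell,I]$, the event $\{z_\ell,\dots,z_I\in V,\ z_i\in V^\circ\}$ has probability at least $\pi$. Then

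$$(I-\ell+1)\,\pi\,\rho(X)\le\ell\,\rho(V^\circ).\tag{4.2}$$

Indeed, let $E_i$ be the event that $z_{-i}\in X$, that $z_{\ell-i},\dots,z_{I-i}\in V$, and that $z_0\in V^\circ$. It has probability at least $\pi\rho(X)$. Two such events with indices differing by at least $\ell$ are disjoint, since $X\cap V=\emptyset$. Summing over $i$ gives (4.2).

We use (4.2) with $\ell=4L$. By the strong Markov property, its hypothesis follows by combining a passage estimate with a lifetime estimate. Propositions 4 and 1, with $V=P$, give

$$\rho(\Omega\setminus P)\le e^{N(\kappa-\kappa_*+3\zeta T^2)}.\tag{4.3}$$

For $\kappa\ge\kappa_*/2$, Propositions 2 and 3, with $V=V^\circ=F$, give

$$\rho(P^\circ)\le e^{N(\kappa_*-\kappa+3\zeta T^2)}.\tag{4.4}$$

Still assuming $\kappa\ge\kappa_*/2$, split $\Omega\setminus(P\cup F)$ into $X_1$ and $X_2$ according to the alternatives (i) and (ii). Use $V=F$ for $X_1$, and $V=P$, $V^\circ=P^\circ$ for $X_2$. Then

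$$\rho(X_1)\le e^{-N(\kappa-3\zeta T^2)},$$

$$\rho(X_2)\le e^{N((1-\delta_0/2)\kappa-\kappa_*+3\zeta T^2)}\rho(P^\circ)\le e^{-N(\delta_0\kappa/2-6\zeta T^2)},\tag{4.5}$$

where the last step uses (4.4).

By (A1), $\rho(\|G\|>3C_0\beta)\le e^{-2N}$. States in $P^\circ$ are paramagnetic. For $\kappa\ge\kappa_*/2$, states in $F\cap\Omega$ are frozen, because $\|M\|\ge\int M(w)\,d\mu=|M|^2$.

Now (4.3) gives the probability bound in (b), and hence (a) for $\kappa<\kappa_*/2$. The bounds on $X_1$ and $X_2$ give (a) for the remaining $\kappa$. Adding (4.4) gives the probability bound in (c).

Finally, stationarity in (2.3) implies $\mathbb E_\rho M(x)=\mathbb E_\rho|M|^2$. Therefore $|u-\mathbb E_\rho|M|^2|\le C_0\beta/\kappa$, which gives the assertions about $u$. ∎

## 5. The paramagnetic phase

The noises $W$ and $W'$ are independent. We may therefore fix a path of $G$ and study the spins conditionally on it.

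### 5.1 Lifetime

The memory stays small as long as $G$ contains no well.

**Lemma 1.** *Let $\kappa|M_0|\le2\eta$. Suppose that, up to a stopping time, in the $j$-th block*

$$|\nabla_S(G_t-D_j)(x_t)|\le C\beta,$$

*where the $D_j$ are non-random and $|D_j|\le a_p-\zeta/2$. Then, up to that time, $\kappa|M_t|\le\max(\kappa|M_0|,\eta)+\beta$, except with probability $e^{-c'N\tau}$ per block.*

*Proof.* Let $M^\circ$ be the memory at the start of a block, and assume inductively that $\kappa|M^\circ|\le2\eta$. Put $B=D_j+\kappa M^\circ$, so that $\|B\|\le a_p-\zeta/4$. Let $m$ be the projection of $x$ onto a subspace adapted to $B$ and $M^\circ$, in the sense of (B4). By (4.1),

$$m\cdot\nabla_SA(x)\le pB(m)(1-|m|^2)+C\beta|m|+C\theta\le\frac{\|B\|}{a_p}|m|^2+C\beta|m|+C\theta .$$

By (B4), the block average of $|m|^p$ is at most $C\beta^p$. Also $M_t(x)\le|M^\circ||m|^p+C\theta$. Thus (2.3) shows that $|M|^2$ changes over the block by at most

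$$2\delta\big(C\beta^p|M^\circ|+C\theta-|M^\circ|^2\big).$$

If $\kappa|M^\circ|\ge\eta/2$, then $|M^\circ|\ge c\beta^{5/2}$, and this is negative because $p\ge3$. Otherwise the block ends with $\kappa|M|\le\eta$. Inside a block, $\kappa|M|$ changes by less than $\beta$. ∎

*Proof of Proposition 1.* Represent $G$ by a stationary process $\Gamma_t$, as in (A0). Apply (A2) with $a=a_p-\zeta/2$ at the start of each block, and (A3) within each block. There are $O(e^{N(\kappa_*-\zeta T^2)}/\delta)$ blocks, and $a^2/2\ge c_p-0.7\zeta$.

With probability tending to one, therefore, $\|G_t-D_j\|\le C\beta$ in all blocks, with $|D_j|\le a$. Lemma 1 then keeps the process in $P$, since for large $\tau_0$ its error is summable over the blocks. The bound on $\|G_t\|$ at the given time follows from (A0) and (A1). ∎

### 5.2 Freezing

*Proof of Proposition 2.* Choose a unit vector $v\perp x_0$ and write $q=x\cdot v$. Whenever $\|A-s\,v^{\otimes p}\|\le r$, the drift of $q$ is

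$$ps\,q^{p-1}(1-q^2)-q+O(r+N^{-1}).\tag{5.1}$$

*Step 1: the couplings create a shallow well.* Put $a=a_p+\zeta/4$ and

$$a(t)=a\,\frac{\sinh(t/\tau)}{\sinh L}\quad(t\le L\tau),\qquad a(t)=a\,e^{L-t/\tau}\quad(t\ge L\tau).$$

By (B2), shifting $G$ by $a(t)v^{\otimes p}$ has the cost

$$\frac{\tau T^2}4\int_0^\infty\Big(\dot a+\frac{a(t)}\tau\Big)^2dt=\frac{a^2T^2}{2(1-e^{-2L})}\le\kappa_*+\frac{\zeta T^2}2 .$$

By (A0), (A1) and (A3), the unshifted process has $\|G_t\|\le C\beta$ on $[0,3L\tau]$ with probability tending to one. Hence, with probability at least $e^{-N(\kappa_*+2\zeta T^2/3)}$,

$$\|G_t-a(t)v^{\otimes p}\|\le C\beta\quad\text{on }[0,3L\tau].$$

Fix such a path.

As long as $\kappa|M|\le4\eta$, Eq. (5.1) and (B1) give $|q|\le C\eta$ w.h.p. The well then exerts a force of at most $C\eta^{p-1}\le C\beta$. Lemma 1, with $D_j=0$, gives $\kappa|M|\le3\eta$. So w.h.p. both bounds hold until time $L\tau$.

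*Step 2: the spins enter the well.* Move $x$ to $v$ along a great circle in time $\beta$. The action is $O(T)$. By (B3) with $B=0$, we obtain $q\ge1-C\beta^2$ with probability at least $e^{-No(T^2)}$. All the remaining steps hold w.h.p.

*Step 3: the well deepens to a large constant.* Choose $q_1\in(\max(q_*,2^{-1/2}),1)$ and $L_0\ge1$, depending only on $p$, such that

$$(1-e^{-L_0})(2q_1^2-1)^p-e^{-L_0}\ge1-\delta_0 .\tag{5.2}$$

Put $q_2=(1+q_1)/2$. Choose $s_1\ge10$ such that

$$pe^{-L_0}s_1\,q^{p-1}(1-q^2)\ge3\qquad\text{for }q_*\le q\le q_2 .\tag{5.3}$$

The tensor $B=a(t)v^{\otimes p}+\kappa M$ now obeys $\tau\dot B=\kappa x^{\otimes p}-B$, and $\|A-B\|\le C\beta$. Write $s=B(v)$, $B'=B-s\,v^{\otimes p}$ and $b=|B'|$. Then

$$\tau\dot s=\kappa q^p-s,\qquad \tau\frac{d}{dt}b^2=2\big(\kappa B'(x)-b^2\big).$$

Initially $s\ge a_p+\zeta/8$ and $b\le4\eta$. Stop when $s=s_1$, or $q=q_*$, or $b=\eta^{1/2}$. Before then $c\kappa\le\tau\dot s\le\kappa$, so the stop occurs within $C/(\kappa\delta)$ blocks. We exclude the last two ways of stopping.

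At $q=q_*$ the main term of (5.1) equals $q_*(s/a_p-1)\ge c$. The drift is thus at least $c$ on an interval above $q_*$, and (B1) prevents $q$ from reaching $q_*$.

To control $b$, let $B'_j$ and $b_j$ denote the values at the start of block $j$. Take a subspace adapted to $B'_j$, project it onto $v^\perp$, and let $m$ be the component of $x$ in the resulting subspace. Since $B'_j(v)=0$,

$$B'_j(x)=B'_j(qv+m)+O(\theta)\le Cb_j|m|+C\theta .$$

Also

$$m\cdot\nabla_SA(x)\le-ps\,q^p|m|^2+C(b_j+\beta)|m|\le C(b_j+\beta)|m| .$$

By (B4) and Hölder's inequality, the block average of $|m|$ is at most $C(b_j+\beta)$. Consequently

$$b_{j+1}^2-b_j^2\le C\kappa\delta\,(b_j^2+\beta^2).$$

Iterating over $C/(\kappa\delta)$ blocks gives $b\le C\eta<\eta^{1/2}$.

The stop therefore occurs with $s=s_1$, at a time $t_1$. The preceding passage from $s_1/2$ to $s_1$ takes a time of at least $s_1\tau/2\kappa\gg1$. During it, (5.3) makes the drift of $q$ at least $1$ on $[q_*,q_2]$. By (B1), $q\ge(q_1+q_2)/2$ at time $t_1$.

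*Step 4: the well reaches its full depth.* For $t_1\le t\le t_1+L_0\tau$,

$$B_t=e^{-(t-t_1)/\tau}B_{t_1}+\frac\kappa\tau\int_{t_1}^te^{-(t-t')/\tau}x_{t'}^{\otimes p}\,dt' .$$

Stop if $q=q_1$. Until then, every $w=x_{t'}$ has $w\cdot v\ge q_1$, so $x\cdot w\ge2q_1^2-1>0$. For $q\in[q_1,q_1+\theta]$, the force along $v$ due to $w^{\otimes p}$ is

$$p(x\cdot w)^{p-1}\big(w\cdot v-(x\cdot w)q\big)\ge-p\theta .$$

By (5.3), the drift of $q$ in this interval is at least $2-C\eta-p\kappa\theta\ge1$. So (B1) excludes the stop. At time $t_1+L_0\tau<3L\tau$, Eq. (5.2) gives $M(x)\ge1-\delta_0$, and also $\|G\|\le3$. ∎

## 6. The frozen phase

### 6.1 Lifetime

Put $Y=1-|M|^2$ and $h=\max_SM$, so that $|M|^2\le h\le|M|$. A memory with small $Y$ forms a single well, up to the symmetry $x\to-x$ for even $p$.

**Lemma 2.** *There is $c_0(p)\in(0,1/4]$ with the following property. If $0<\omega\le1/2$, $Y\le c_0\omega$ and $M(x)\ge\omega$, then*

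$$h-|M|^2\ge Y/4,\qquad|\nabla_SM(x)|^2\ge c_0\omega^2\big(h-M(x)\big).$$

*Proof.* Constants here depend only on $p$. Let $v$ maximize $M$, and put $M'=M-h\,v^{\otimes p}$. Decompose $M'$ according to the number $k$ of indices in $v^\perp$. The components with $k=0,1$ vanish, because $v$ is a critical point. For $k\ge2$ the squared norm is at most

$$\binom pk\Big(\int\big(1-(w\cdot v)^2\big)\,d\mu\Big)^2\le\binom pk(1-h)^2 .$$

Hence $|M|^2-h^2=|M'|^2\le2^p(1-h)^2$. Since $Y/2\le1-h\le Y$, the first inequality follows for small $c_0$.

Write $x=qv+y$ with $y\perp v$. Both $M'(x)$ and $v\cdot\nabla M'(x)$ are $O(Y|y|^2)$. Thus $hq^p\ge\omega/2$. We may assume $q>0$, replacing $v$ by $-v$ if $p$ is even. Now

$$|y|\,|\nabla_SM(x)|\ge v\cdot\nabla_SM(x)\ge(phq^{p-1}-CY)|y|^2\ge\omega|y|^2 .$$

Together with $h-M(x)\le C|y|^2$, this gives the second inequality. ∎

*Proof of Proposition 3.* By (A0), (A1) and (A3), with probability tending to one $\|G_t\|\le C$ during the whole period considered. Fix such a path. For $U=M_t(x_t)$, Itô's formula gives

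$$dU=\big(\kappa|\nabla_SM|^2+O(1)\big)dt+\sqrt{2/N}\,\nabla_SM\cdot dW .\tag{6.1}$$

Put $\Psi=Y-2U/(c_0\omega^2\kappa\tau)$. While Lemma 2 applies, Eqs. (2.3) and (6.1) yield

$$d\Psi\le\Big(-\frac\Psi2+\frac C\kappa\Big)\frac{dt}\tau+d\mathcal M,\qquad d\langle\mathcal M\rangle\le\frac{C\,dt}{N\tau^2}.\tag{6.2}$$

First take $\omega=1/2$. Initially $Y\le2\delta_0$. Stop if $Y=4\delta_0$ or $U=1/2$. Until then $h\ge7/8$, so the drift of $U$ is at least $1$ on $[1/2,3/4]$. Apply (B1) to $-U$, and to $\Psi$ in the time variable $t/\tau$. W.h.p. there is no stop before $L\tau$, and $Y_{L\tau}\le C\beta^2$.

The drift of $h-U$ is at most $C-c\kappa(h-U)$. Hence also $1-U_{L\tau}\le C\beta^2$ w.h.p.

From time $L\tau$ on, take $\omega=\zeta/6K$, and stop if $U=\omega$ or $Y=c_0\omega$. Until then the process is in $F$.

For $\omega\le U\le1-\omega$, Lemma 2 gives $|\nabla_SM|^2\ge c_0\omega^3/2$. The drift in (6.1) is then at least $(1-\omega)\kappa|\nabla_SM|^2$. Apply (B1) to $-U$ with $\lambda=N(1-\omega)\kappa$. The probability of stopping at $U=\omega$ within time $t$ is at most

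$$CN\kappa^2\,t\,e^{-N\kappa(1-3\omega)} .$$

Next apply (B1) to $\Psi$ on $[c_0\omega/3,\,2c_0\omega/3]$, with $\lambda=cN\tau$. By (6.2), the probability of stopping at $Y=c_0\omega$ is at most $CNt\,e^{-cN\tau}$.

Since $3\omega\kappa\le\zeta T^2/2$, both bounds tend to zero for $t=\tau e^{N(\kappa-\zeta T^2)}$. ∎

### 6.2 Melting

*Proof of Proposition 4.* We first wait for a time $L\tau$. By (A0), (A3) and (A4), the following holds with probability tending to one. On every block inside $[L\tau,3L\tau]$, the tensor $G_t$ stays within $C\theta$, in the norm $\|\cdot\|$, of a single regular tensor in the sense of (A4). In particular $\|G_t\|\le3C_0\beta$ there.

Fix such a path, and the state at time $L\tau$. Call the memory at that time $M^\circ$. We shall use

$$Q_t(y)=\int(y\cdot w)^2d\mu_t(w),\qquad|M_t(y)|\le Q_t(y),\qquad|\nabla_SM_t(y)|\le pQ_t(y).\tag{6.3}$$

The last inequality uses $p\ge3$.

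*Step 1: a path out of the well.* Starting at $x$, follow $\dot\gamma=\kappa\nabla_SM^\circ(\gamma)$, which has zero action. As $M^\circ$ can increase by at most $2$, within time $\eta$ we reach a point $x_1$ where $g=\nabla_SM^\circ(x_1)$ satisfies $\kappa|g|^2\le2/\eta$. Put $h_1=M^\circ(x_1)$.

By averaging over an orthonormal basis of $x_1^\perp$, choose a unit vector $w_*\perp x_1$ with $Q_{L\tau}(w_*)\le1/(N-1)$. Continue along

$$\gamma=x_1\cos\phi+w_*\sin\phi,\qquad0\le\phi\le\pi/2 .$$

With $f(\phi)=\kappa h_1\cos^p\phi$, homogeneity gives

$$\kappa\nabla_SM^\circ(\gamma)=f'(\phi)\,\partial_\phi\gamma+O\big(\kappa|g|+\kappa N^{-1/2}\big).$$

Choose $\dot\phi=|f'|+T$. This part lasts at most $\pi\beta/2$. Since $0\le\dot\phi-f'\le2\dot\phi$,

$$\frac14\int(\dot\phi-f')^2dt\le\frac12\int(\dot\phi-f')\,d\phi=\kappa\max(h_1,0)+\frac{\pi T}4 .$$

The squared error term integrates to $O(T^{3/2})$. So the total action is at most $\kappa\max(h_1,0)+o(T^2)$.

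By (B3) with $B=\kappa M^\circ$, the spins follow this path with probability at least $e^{-N(\kappa\max(h_1,0)+o(T^2))}$. They arrive, at a time $t_0$, with $Q_{t_0}(x)\le C\beta^2$.

*Step 2: relaxation on the equator.* Let $y_t$ solve (2.1) with $G_t$ in place of $A$, with the same noise as $x$ and with $y_{t_0}=x_{t_0}$. During $[t_0,t_0+L]$, add to $x$ the force $-\kappa\nabla_SM_t(x)$, so that $x=y$.

The drift of $Q_t(y_t)$ is at most $-Q_t(y_t)+C\beta^2$. By (B1), w.h.p. $Q_t(y_t)\le C\beta^2$. By (6.3) the added force is then bounded by $C$, and its cost in (B2) is $O(L)=o(T^2)$. The remaining estimates concern this modified process, to which no further force is added.

We claim that w.h.p.

$$Q_t(y_t)\le C\theta\qquad\text{for }t_0+L\le t\le3L\tau .\tag{6.4}$$

Let $y,y'$ solve (2.1) with the same noise and with tangential forces $\Phi,\Phi'$. By Itô's formula, $\Delta=|y-y'|^2/2$ has the drift

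$$(\Phi-\Phi')\cdot(y-y')-2\Delta+O(N^{-1}).\tag{6.5}$$

Given $t$, choose a regular tensor $R$ within $C\theta$ of $G$ on $[t-L,t]$. Start $y'$ at time $t-L$ from $\nu_R$, independently of the past, and let it move in the landscape $R$.

The drift (6.5) is at most $-\Delta+C\theta$, so $\Delta_t\le C\theta$ w.h.p. Given the past at time $t-L$, the point $y'_t$ has law $\nu_R$. Regularity gives $Q_{t-L}(y'_t)\le\theta$ w.h.p. Since $|Q_t-Q_{t-L}|\le L/\tau$, we obtain (6.4) at the given time $t$.

Apply this on a time grid of spacing $\theta$. Between grid points, $Q_t(y_t)$ has bounded drift and quadratic variation $O(\theta/N)$, so w.h.p. it changes by at most $C\theta$. This proves the claim.

*Step 3: the well fades.* Now put $\Delta=|x-y|^2/2$, which vanishes at time $t_0+L$. We have $Q_t(x)\le2Q_t(y)+4\Delta$. By (6.3)–(6.5), the drift of $\Delta$ is at most

$$-\Delta+C\kappa(\theta+\Delta)\sqrt\Delta+O(N^{-1}).$$

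This is below $-\theta/2$ on $[\theta,2\theta]$, because $\kappa\sqrt\theta\to0$. By (B1), w.h.p. $\Delta\le2\theta$, and therefore $M_t(x_t)\le C\theta$.

After a further time $L\tau$, Eq. (2.3) gives $|M|^2\le C\theta$, so that $\kappa|M|\le\eta$. The process has reached $P_{\rm in}$. By (B2), the conditional probability of this for the original process is at least

$$e^{-N(\kappa\max(h_1,0)+o(T^2))}.\tag{6.6}$$

As $h_1\le1$, the first assertion follows.

If $h_1\ge1-\delta_0/2$, we may instead end the path at $x_1$. By (B3), this reaches $F_{\rm in}$ with probability at least $e^{-No(T^2)}$. If $h_1<1-\delta_0/2$, we use (6.6). One of these two cases has probability at least $1/3$, which gives (i) or (ii). ∎

## 7. Summary

With cold couplings and $p\ge3$, the two-temperature spherical model has a first-order transition at large finite $\tau$. At high temperature it lies at

$$T_c\simeq(n/c_p)^{1/4},$$

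for example $T_c\simeq(8n/3)^{1/4}$ when $p=3$. The adiabatic measure is frozen up to temperatures of order $n^{1/2}$. In the intermediate region it can describe the steady state only if the couplings are exponentially slow in $N$.

The generalized free energy of [3] therefore does not determine the stable phase at fixed $\tau$, even in the replica-symmetric regime. The stable phase is determined by the two activation exponents, $c_pT^2$ for freezing and $1/(TT_J)$ for melting. This does not conflict with the mean-field equations of [3], which omit activated processes. Nor does it conflict with the decay of correlations found there at times much longer than $\tau$, since the well may drift.

The result is asymptotic in $T$ and assumes $n\le KT^4$ with $K$ fixed. At a given $T$ we locate the transition within a narrow window, but do not prove that it converges to a single point as $N\to\infty$. We make no claim for $n$ close to $1$ at low temperature, or for $p=2$, where a deep well destabilizes the equator.

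## Appendix A. The random part of the couplings

Let $\Gamma_t$ be a stationary process driven by $W'$. Then

$$G_t=\Gamma_t+e^{-t/\tau}(G_0-\Gamma_0).\tag{A0}$$

A net argument on $S$ gives $\mathbb E\|\Gamma\|\le C_0\beta$, with $C_0=C_0(p)\ge1$. In particular, $\|\Gamma\|\le2C_0\beta$ with probability at least $1/2$. Gaussian concentration and isoperimetry [13] give the next two statements.

**(A1)** *For $r\ge0$, $\ \mathbb P(\|\Gamma\|\ge C_0\beta+r)\le e^{-NT^2r^2/2}$.*

**(A2)** *With probability at least $1-e^{-NT^2a^2/2}$, one can write $\Gamma=D+R$ with $|D|\le a$ and $\|R\|\le2C_0\beta$.*

**(A3)** *$\mathbb P\big(\sup_{t\le\delta\tau}\|\Gamma_t-\Gamma_0\|>\theta\big)\le e^{-NT^3}$.*

*Proof.* We have $\Gamma_t=e^{-t/\tau}(\Gamma_0+\Xi_t)$, where $\Xi$ has independent symmetric increments and $\Xi_{\delta\tau}$ has the law of $\sqrt{e^{2\delta}-1}\,\Gamma$. Lévy's inequality bounds the probability by $3\,\mathbb P(\|\Gamma\|>T^5/4)$. Now use (A1). ∎

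**(A4)** *Call $R$ regular if $\|R\|\le2C_0\beta$ and, for every probability measure $\mu$ on $S$,*

$$\nu_R\Big\{y:\int(y\cdot w)^2d\mu(w)>\theta\Big\}\le e^{-c'N}.$$

*For suitable $c'$, the tensor $\Gamma$ is regular with probability tending to one.*

*Proof.* The norm bound follows from (A1). The overlap of two uniform points has density at most $C\sqrt N e^{-Nq^2/2}$. For $\beta\le1/2$ and $r\ge0$, therefore,

$$\frac{\mathbb E\big[Z^2\,\nu_\Gamma^{\otimes2}(|y\cdot y'|\ge r)\big]}{(\mathbb EZ)^2}\le C\sqrt N\int_{r\le|q|\le1}e^{N\beta^2q^p-Nq^2/2}\,dq\le Ce^{-Nr^2/4}.$$

Take $r=0$. The Paley–Zygmund inequality and Gaussian concentration of $\ln Z$ give $Z\ge e^{-N^{2/3}}\mathbb EZ$ with probability tending to one. Markov's inequality then gives

$$\nu_\Gamma^{\otimes2}\big((y\cdot y')^2\ge\theta^2/2\big)\le e^{-N\theta^2/16},$$

again with probability tending to one.

Let $k=\lceil2/\theta^2\rceil$, and let $y_1,\dots,y_k$ lie in the set defining regularity. The matrix $\int ww^{\mathsf T}d\mu$ has Euclidean norm at most $1$. By Cauchy–Schwarz,

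$$k^2\theta^2\le\Big|\sum_iy_iy_i^{\mathsf T}\Big|^2=\sum_{i,j}(y_i\cdot y_j)^2 .$$

So some pair $i\ne j$ has squared overlap at least $\theta^2/2$. Hence the $k$-th power of the measure of that set is at most $k^2e^{-N\theta^2/16}$, uniformly in $\mu$. ∎

## Appendix B. Estimates for the diffusion

**(B1) Barriers.** *Let $dX=b\,dt+d\mathcal M$, with $d\langle\mathcal M\rangle=\sigma^2dt$, $\sigma\le\sigma_0$ and $X_0\le\xi_0$. Suppose that, before a stopping time, $b\le-\lambda\sigma^2/2$ whenever $\xi_0\le X\le\xi_1$, where $\lambda(\xi_1-\xi_0)\ge2$. Then $X$ reaches $\xi_1$ before time $t$ and before that stopping time with probability at most*

$$\lambda^2\sigma_0^2\,t\,e^{-\lambda(\xi_1-\xi_0)}.$$

*Proof.* Put $s=\lambda\max(X-\xi_0,0)$. By Itô's formula, $e^s-1-s$ has drift at most $\lambda^2\sigma_0^2/2$. At $X=\xi_1$ it is at least $e^s/2$. Apply optional stopping. ∎

When $\sigma_0^2=O(1/N)$, we use two consequences on time intervals of length $O(L\tau)$. First, w.h.p. $X$ does not cross upwards a fixed interval on which $b\le-c'$. Second, if $b\le\alpha'-\alpha X$ with $\alpha\ge c'$ and $\alpha'\ge0$, then w.h.p.

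$$X_t\le X_0e^{-\alpha t}+\alpha'/\alpha+\theta .$$

The second follows from the first, applied to $X_t-X_0e^{-\alpha t}-\alpha'/\alpha$.

**(B2) Cost of a force.** *Add a bounded adapted tangential force $k_t$ to (2.1) on a finite time interval. Suppose that, for the modified process, with probability at least $1/2$ an event occurs and $\frac14\int|k|^2dt\le I$. Then for the original process the event has probability at least*

$$\tfrac14e^{-NI-\sqrt{8NI}}.$$

*The same holds for a drift added to $G$, with the cost $\frac14\tau T^2\int|k|^2dt$.*

*Proof.* Switch off the force when its cost reaches $I$. By Girsanov's theorem, under the modified law the logarithm of the likelihood ratio is at most $NI$ plus a centered martingale of variance at most $2NI$. Apply Chebyshev's inequality. ∎

**(B3) Following a path.** *On a time interval of length at most $2\eta$, suppose that $\|A_t-B\|\le C$ for a fixed $B$ with $\|B\|\le CT^2$. Let $\gamma$ be a path on $S$ starting at $x$, with $|\dot\gamma|\le CT^2$ and action*

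$$I=\tfrac14\int|\dot\gamma-\nabla_SB(\gamma)|^2dt\le CT^2 .$$

*Then, with probability at least $e^{-N(I+o(T^2))}$, we have $|x-\gamma|\le C\beta$ throughout the interval.*

*Proof.* Choose $\Lambda=CT^2\ge2|\dot\gamma|$, and add the force

$$k=P_x(\dot\gamma+\Lambda\gamma)-\nabla_SA(x).$$

Then $r=1-x\cdot\gamma$ has the drift

$$-r\,x\cdot\dot\gamma-\Lambda r(2-r)+(1-N^{-1})(1-r),$$

which is at most $1-\Lambda r/2$ for $r\le1$. By (B1), w.h.p. $r\le3/\Lambda$, so $|x-\gamma|\le C\beta$. On this event, $k$ differs from $\dot\gamma-\nabla_SB(\gamma)$ by at most $CT$. Its cost is at most $(\sqrt I+CT\sqrt\eta)^2=I+o(T^2)$. Apply (B2). ∎

**(B4) Adapted subspaces.** A subspace $E$ is *adapted* to $B$ if $|B(y,\cdot,\dots,\cdot)|\le\theta|y|$ for all $y\perp E$. The quadratic form $|B(y,\cdot,\dots,\cdot)|^2$ has trace $|B|^2$. Its eigenvectors with eigenvalue above $\theta^2$ therefore span an adapted subspace of dimension at most $|B|^2/\theta^2$. Any larger subspace is also adapted.

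Let $m$ be the projection of $x$ onto an adapted subspace. Replacing one argument of $B$ at a time gives

$$B(x)=B(m)+O(\theta),\qquad m\cdot\nabla B(x)=pB(m)+O(\theta).$$

*Now let $m$ be the projection onto any subspace fixed at the start of a block, with dimension bounded independently of $N$. Suppose that during the block, up to a stopping time,*

$$m\cdot\nabla_SA(x)\le(1-c)|m|^2+r|m|+r^2,$$

*where $r\ge\beta$ is fixed at the start of the block. Then, except with probability $e^{-c'N\tau}$, the integral of $|m|^p$ over this time is at most $Cr^p\delta\tau$.*

*Proof.* By Itô's formula and Young's inequality, $|m|^p$ has drift at most $-c|m|^p+Cr^p$ for large $N$. Its martingale part has quadratic variation at most $C\delta\tau/N$. The martingale therefore exceeds $\beta^p\delta\tau$ with probability at most $e^{-cN\beta^{2p}\delta\tau}$. Integrate, using $|m|\le1$ and $\beta^p\delta\tau\ge1$. ∎
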